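\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Asymptotic Normality for the Block Maxima Estimator of the H\"usler-Reiss Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Componentwise maxima of strongly correlated normal pairs converge to the H\"usler-Reiss distribution, whose dependence is governed by one parameter $\lambda$. Flury, Hannig and Smith showed that the Maximum Likelihood Estimator (MLE) of $\lambda$ computed from block maxima is asymptotically normal, with a bias caused by the finite block size. We give a short, self-contained proof of their theorem under the same hypotheses. The H\"usler-Reiss log-density is enlarged by a second parameter that absorbs the effect of the block size. One Taylor expansion in the two parameters then replaces the term-by-term estimation of double integrals, and the only tail bounds needed for the maxima are univariate. The proof covers the global maximizer of the likelihood over $(0,\infty)$ and identifies the bias as a covariance of two scores.
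\end{abstract}

\section{Introduction}

In the Block Maxima (BM) method, $n$ observations are cut into $k=k_n$ blocks of length $m=m_n$, and an extreme value distribution is fitted to the $k$ maxima. The fitted model is correct only in the limit $m\to\infty$, so an error of approximation competes with a sampling error of order $k^{-1/2}$. For univariate data, \citet{DF} proved that the MLE remains asymptotically normal when these errors are comparable, but that its limit need not be centered.

A bivariate counterpart concerns the distribution of \citet{HR},
\begin{equation}\label{HRdef}
H_\lambda(x,y)=\exp\left\{-e^{-x}\Phi\left(\lambda+\frac{y-x}{2\lambda}\right)-e^{-y}\Phi\left(\lambda+\frac{x-y}{2\lambda}\right)\right\}.
\end{equation}
Here $\Phi$ is the standard normal distribution function, and we write $\phi$ for its density. The law $H_\lambda$ is the limit of the scaled maxima of $m$ normal pairs whose correlation satisfies $(1-\rho_m)\ln m\to\lambda^2$. \citet[Theorem 2]{FHS} proved that the BM estimator of $\lambda$ is asymptotically normal with a finite bias. Their proof, the only one we know, expands the difference between the density of the maxima and its limit factor by factor. It bounds the resulting double integrals one at a time, with the help of six lemmas in an appendix, and concludes by the Argmax Theorem.

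Our proof rests on an algebraic observation. In suitable coordinates, the log-density of the maxima is, up to an error of order $1/m$, the value of one fixed smooth function $\ell(\theta,\eps)$ of two parameters, and $\ell(\theta,0)$ is the log-density of $H_\theta$. The hypotheses of the theorem say exactly that $\sqrt{k}$ times the displacement of $(\theta,\eps)$ from $(\lambda,0)$ converges. The derivatives of $\ell$ are bounded by powers of $1+|x|+|y|+e^{-x}+e^{-y}$, and the moments of this weight can be controlled from the margins alone. A single expansion therefore gives the bias, the variance of the score and the limit of the information at once.

Several ingredients come from earlier work. The integral representation of the joint exceedance probability goes back to \citet{HR}; see \citet[Section 2]{MS} for a recent account. \citet{LP} obtained rates of convergence for the distribution function of the maxima, and \citet{HPW} obtained pointwise expansions; equation (3.7) of the latter is our identity (\ref{exactq}) in other coordinates. The exact density of the maxima, and bounds on the score by polynomials times exponentials, appear in \citet{FHS}. \citet{DEO} control max-stable likelihoods through the logarithmic derivatives of their factors, for data that follow the limiting model exactly. \citet{FPR} and \citet{PR} compare the density of maxima with its limit in order to prove consistency results. Our last two steps are the compactness argument of \citet{Wald}, applied to square roots of likelihood ratios in the manner of \citet{IH}, and the expansion of the likelihood equation due to \citet{Cramer}. All that we use from these sources is proved below.

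Section 2 introduces $\ell$ and treats the Fisher Information of the limiting model. Section 3 states and proves the main theorem. The appendix, which the proof does not use, gives the integrand of the bias in closed form. For simulations we refer to \citet[Section 4]{FHS}.

\section{Estimation Under the H\"usler-Reiss Model}

Fix the true value $\lambda\in(0,\infty)$ and let $J=[\lambda/2,2\lambda]$. For $\theta>0$ and $\eps\in[0,1]$, put
\[
w(t)=e^{-t-\eps t^2/2},\qquad q(x,y)=\theta+\frac{x-y}{2\theta}+\frac{\eps\theta(x+y)}{2},
\]
and define the following functions of $(x,y)\in\mathbb{R}^2$:
\begin{gather*}
G=\int_x^\infty w(t)\,dt+\int_y^\infty w(t)\Phi(q(x,t))\,dt,\\
U=w(x)w(y)\Phi(q(x,y))\Phi(q(y,x)),\qquad
V=\frac{1+\eps\theta^2}{2\theta}\,w(y)\phi(q(x,y)),\\
\ell(\theta,\eps)=-G+\ln(U+V).
\end{gather*}
We have $\partial_yG=-w(y)\Phi(q(x,y))$. Hence, whenever $G$ is symmetric in $x$ and $y$,
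\begin{equation}\label{UV}
\partial_xG\,\partial_yG=U,\qquad -\partial_x\partial_yG=V.
\end{equation}

The case $\eps=0$ is the H\"usler-Reiss model. Indeed, in this case
\begin{equation}\label{V0}
V=\frac{1}{2\theta}\,e^{-(x+y+\theta^2)/2}\,\phi\left(\frac{x-y}{2\theta}\right)
\end{equation}
is symmetric, so the two terms containing $\phi$ cancel when $-\ln H_\theta$ is differentiated in $y$. Thus $-\ln H_\theta$ and $G$ have the same derivative in $y$. Both tend to $e^{-x}$ as $y\to\infty$, so they are equal. By (\ref{UV}), the density of $H_\theta$ is
\[
h_\theta=e^{-G}(U+V)=e^{\ell(\theta,0)}.
\]

We measure growth by the weight
\[
W=1+|x|+|y|+e^{-x}+e^{-y}.
\]
A measurable function of $(x,y)$ is called \emph{tame} if its absolute value is at most $CW^c$ for some constants $C$ and $c$. If it depends on $(\theta,\eps)$, the bound must be uniform over $J\times[0,1]$. Sums and products of tame functions are tame, and $0\le G\le W$. Throughout, $C$ may change from line to line but does not depend on $x$, $y$ or $n$.

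\begin{lemma}\label{tame}
Every partial derivative of $\ell$ with respect to $(\theta,\eps)$, of order at least one, is tame.
\end{lemma}

\begin{proof}
Derivatives are taken in $(\theta,\eps)$ and are one-sided on the boundary. Consider the class of positive smooth functions $T$ such that each ratio $\partial^\alpha T/T$ is bounded, uniformly over $J\times[0,1]$, by a polynomial in $|x|$ and $|y|$. The class is closed under products by the Leibniz rule, and under sums by positivity. It contains $w(x)$, $w(y)$ and $(1+\eps\theta^2)/(2\theta)$. By the chain rule it also contains $\phi(q)$ and $\Phi(q)$: the function $q$ and its derivatives are affine in $(x,y)$ with bounded coefficients, each derivative of $\phi$ is a polynomial times $\phi$, and $\phi(t)\le C(1+|t|)\Phi(t)$ by Mills' ratio. So the class contains $U+V$. The derivatives of $\ln(U+V)$ are polynomials in the ratios $\partial^\alpha(U+V)/(U+V)$, and are therefore tame.

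The two integrands in $G$ belong to the same class, as functions of $(x,t)$, and are at most $e^{-t}$. Each of their derivatives is thus bounded by some $Ce^{-t}(1+|x|+|t|)^c$. We may differentiate under the integral signs, and obtain
\[
|\partial^\alpha G|\le C(e^{-x}+e^{-y})(1+|x|+|y|)^c.\qedhere
\]
\end{proof}

Write $\E_\lambda$ for expectation under $h_\lambda$, and set
\[
\ell'=\partial_\theta\ell(\lambda,0),\qquad \ell''=\partial_\theta^2\ell(\lambda,0),\qquad \psi=\partial_\eps\ell(\lambda,0).
\]
We will use one envelope for the whole family $h_\theta$. Let $h_\infty=\exp(-x-y-e^{-x}-e^{-y})$ be the density of two independent Gumbel variables. At $\eps=0$ we have $G\ge e^{-x}$, hence $G\ge(e^{-x}+e^{-y})/2$ by symmetry, and $U\le e^{-x-y}\le e^{-(x+y)/2}W$. Using $\phi(t)\le 1$ and $|t|\phi(t)\le1$ in (\ref{V0}), we get
\begin{equation}\label{envelope}
h_\theta\le\sqrt{h_\infty}\left(W+\min\left\{\frac1\theta,\frac{1}{|x-y|}\right\}\right)\qquad\text{for all }\theta>0.
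\end{equation}
Note that $W^c\sqrt{h_\infty}=O(e^{-(|x|+|y|)/4})$ for every $c$. In particular, tame functions are integrable under $h_\lambda$.

\begin{theorem}\label{info}
The Fisher Information $I_\lambda=\E_\lambda[(\ell')^2]$ is finite and positive. Moreover, $\E_\lambda\ell'=0$ and $\E_\lambda\ell''=-I_\lambda$.
\end{theorem}

\begin{proof}
Finiteness holds because $(\ell')^2$ is tame. By Lemma~\ref{tame} and (\ref{envelope}), both $|\partial_\theta h_\theta|$ and $|\partial_\theta^2h_\theta|$ are at most $Ce^{-(|x|+|y|)/4}$ for $\theta\in J$. We may therefore differentiate $\int h_\theta=1$ twice under the integral sign, which gives the two identities. If $I_\lambda$ were zero, then $\ell'$ would vanish almost everywhere, and $H_\theta(0,0)$ would have derivative zero at $\theta=\lambda$. But $H_\theta(0,0)=e^{-2\Phi(\theta)}$.
\end{proof}

\section{Estimation Under the Misspecified Model}

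Let $(X_i,Y_i)$, $1\le i\le km$, be independent standard bivariate normal pairs with correlation $\rho_m$. Define $b_m$ and $\lambda_m$ by
\[
b_m=m\phi(b_m),\qquad \lambda_m=b_m\sqrt{\frac{1-\rho_m}{1+\rho_m}}.
\]
The data are the scaled block maxima
\[
M_j=\left(b_m\max_{(j-1)m<i\le jm}X_i-b_m^2,\ \ b_m\max_{(j-1)m<i\le jm}Y_i-b_m^2\right),\qquad 1\le j\le k.
\]
We write $p_m$ for their common density and $\E_m$ for expectation under it. An MLE is a point at which $\theta\mapsto\prod_{j=1}^kh_\theta(M_j)$ attains its maximum over all of $(0,\infty)$.

\begin{theorem}[\citealp{FHS}]\label{main}
Let $\lambda\in(0,\infty)$, and let $k=k_n\to\infty$ and $m=m_n\to\infty$ in such a way that
\begin{equation}\label{limits}
\frac{\sqrt k}{b_m^2}\to L_1\in\mathbb{R},\qquad \sqrt k\,(\lambda-\lambda_m)\to L_2\in\mathbb{R}.
\end{equation}
Then the limit $A:=\lim_{n\to\infty}\sqrt k\,\E_m\ell'$ exists, and
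\begin{equation}\label{bias}
A=L_1\E_\lambda[\ell'\psi]-L_2I_\lambda.
\end{equation}
There are estimators $\hat\lambda_n$ with $\Prob(\hat\lambda_n\text{ is an MLE})\to1$, and every such sequence satisfies
\[
\sqrt k\,(\hat\lambda_n-\lambda)\xrightarrow{d}N\left(I_\lambda^{-1}A,\,I_\lambda^{-1}\right).
\]
\end{theorem}

\begin{remark}
By (\ref{bias}), $A$ is the covariance of the score $\ell'$ with the score $L_1\psi-L_2\ell'$ in the direction from which the data approach the model. This is the form familiar from Le Cam's third lemma \citep[Chapter 6]{vdV}, although we do not need that lemma. Also, the argument of \citet{FHS} maximizes the likelihood over a shrinking neighborhood of $\lambda$. Lemma~\ref{local} below deals with the whole parameter space.
\end{remark}

From now on we assume (\ref{limits}) and take $n$ large. Since $b_m^2\sim2\ln m$, we have
\begin{equation}\label{rates}
|\lambda_m-\lambda|+b_m^{-2}=O(k^{-1/2}),\qquad k=O(b_m^4)=o(m).
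\end{equation}
In particular, $|\rho_m|<1$ and $(\lambda_m,b_m^{-2})\in J\times[0,1]$.

The definitions of Section 2 were chosen so that two identities hold \emph{exactly} at $(\theta,\eps)=(\lambda_m,b_m^{-2})$. With $u(t)=b_m+t/b_m$, they are
\begin{equation}\label{exactq}
\frac{m}{b_m}\phi(u(t))=w(t),\qquad \frac{u(x)-\rho_mu(t)}{\sqrt{1-\rho_m^2}}=q(x,t).
\end{equation}
The first follows from $b_m=m\phi(b_m)$. For the second, substitute $\rho_m=(1-\eps\theta^2)/(1+\eps\theta^2)$ and $b_m\sqrt{1-\rho_m^2}=2\theta/(1+\eps\theta^2)$. Conditioning on $Y_1=u(t)$ now gives
\[
\Prob(X_1>u(x))+\Prob(X_1\le u(x),\,Y_1>u(y))=G/m.
\]
The left side is the probability that $X_1>u(x)$ or $Y_1>u(y)$. So $G$ is symmetric, $M_j$ has distribution function $(1-G/m)^m$, and (\ref{UV}) yields
\begin{equation}\label{density}
p_m=\left(1-\frac Gm\right)^{m-2}\left[\left(1-\frac1m\right)U+\left(1-\frac Gm\right)V\right],
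\end{equation}
with $G$, $U$ and $V$ evaluated at $(\lambda_m,b_m^{-2})$. Before expanding this density, we bound the moments of the weight.

\begin{lemma}\label{moments}
For every $c>0$, $\E_mW^c=O(1)$.
\end{lemma}

\begin{proof}
Both coordinates of $M_j$ have distribution function $F(x)=\Phi(u(x))^m$, so it suffices to bound $\int(|x|+e^{-x})^c\,dF(x)$. In the upper tail, (\ref{exactq}) gives $1-F(x)\le\int_x^\infty w(t)\,dt\le e^{-x}$. For the lower tail, fix $r>c$. The function $(\ln F)'(x)=w(x)/\Phi(u(x))$ is decreasing, because $\Phi$ is log-concave. Its value at $-r$ is at least $w(-r)$, which tends to $e^r>r$. Hence, for large $m$, we have $F(x)\le e^{r(x+r)}$ for all $x\le-r$. These two tail bounds do not depend on $m$, and they bound the integral.
\end{proof}

The next lemma contains the whole comparison between the block maxima and their limit.

\begin{lemma}\label{expansion}
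For every tame function $f$ of $(x,y)$,
\begin{equation}\label{transfer}
\sqrt k\,(\E_mf-\E_\lambda f)\to\E_\lambda\left[f\,(L_1\psi-L_2\ell')\right].
\end{equation}
Moreover, there are sets $B_n\subset\mathbb{R}^2$ with $k\,\Prob(M_1\notin B_n)\to0$ and $\sup_{B_n}|p_m/h_\lambda-1|\to0$.
\end{lemma}

\begin{proof}
Suppose that $W\le m/2$, and recall that $0\le G\le W$. The logarithm of the first factor in (\ref{density}) is then $-G+O(W^2/m)$, and the square bracket lies between $(1-W/m)(U+V)$ and $U+V$. Therefore
\[
|\ln p_m-\ell(\lambda_m,b_m^{-2})|\le CW^2/m.
\]
Expand $\ell(\lambda_m,b_m^{-2})$ about $(\lambda,0)$. The constant term is $\ln h_\lambda$, and the linear term is
\[
g_n=b_m^{-2}\psi+(\lambda_m-\lambda)\ell'.
\]
By Taylor's theorem, Lemma~\ref{tame} and (\ref{rates}), there is a $c\ge2$ such that $|g_n|\le CW^c/\sqrt k$ everywhere and
\[
|\ln(p_m/h_\lambda)-g_n|\le CW^c/k\qquad\text{on }\{W\le m/2\}.
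\]

Let $B_n=\{W^c\le k^{1/4}\}$, which lies in $\{W\le m/2\}$ for large $n$. On $B_n$ we have $|\ln(p_m/h_\lambda)|\le CW^c/\sqrt k\le Ck^{-1/4}$, while Lemma~\ref{moments} gives $\Prob(M_1\notin B_n)\le k^{-2}\E_mW^{8c}=O(k^{-2})$. This proves the second assertion.

For the first, we claim that on all of $\mathbb{R}^2$,
\[
|p_m-h_\lambda-g_nh_\lambda|\le\frac{CW^{5c}}{k}\,(p_m+h_\lambda).
\]
On $B_n$, apply $|e^v-1-v|\le v^2$, valid for $|v|\le1$, to $v=\ln(p_m/h_\lambda)$. Off $B_n$, the left side is at most $CW^c(p_m+h_\lambda)$, and $1\le W^{4c}/k$. This proves the claim. Multiplying it by $|f|$ and integrating, we obtain from Lemma~\ref{moments} that
\[
\E_mf-\E_\lambda f=\E_\lambda[fg_n]+O(1/k).
\]
Now (\ref{transfer}) follows from (\ref{limits}).
\end{proof}

It remains to confine the maximizers of the likelihood to a neighborhood of $\lambda$.

\begin{lemma}\label{local}
Let $D\subset(0,\infty)$ be an open interval containing $\lambda$. With probability tending to one, $\prod_jh_\theta(M_j)<\prod_jh_\lambda(M_j)$ for all $\theta\in(0,\infty)\setminus D$.
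\end{lemma}

\begin{proof}
For $x\ne y$, the formulas of Section 2 show that $\theta\mapsto h_\theta(x,y)$ extends continuously to the compact interval $[0,\infty]$, with $h_0=0$ and with $h_\infty$ as above. Fix $\tau\in[0,\infty]\setminus D$. Since $H_\theta(0,0)=e^{-2\Phi(\theta)}$ is strictly decreasing, $h_\tau$ differs from $h_\lambda$ on a set of positive measure, and so $\int\sqrt{h_\tau h_\lambda}<1$.

For an open neighborhood $N$ of $\tau$ in $[0,\infty]$, put $h_N=\sup_{\theta\in N}h_\theta$. By (\ref{envelope}), $\sqrt{h_Nh_\lambda}$ is bounded for every $N$ by the integrable function $Ce^{-(|x|+|y|)/4}(1+|x-y|^{-1/2})$. By dominated convergence, we can choose $N$ so small that $a:=\int\sqrt{h_Nh_\lambda}<1$. Markov's inequality and Lemma~\ref{expansion} give
\begin{align*}
\Prob\left(\prod_{j=1}^k\frac{h_N(M_j)}{h_\lambda(M_j)}\ge1\right)
&\le k\,\Prob(M_1\notin B_n)+\left(\int_{B_n}\sqrt{h_N/h_\lambda}\;p_m\right)^k\\
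&\le o(1)+(a+o(1))^k\to0.
\end{align*}
Finitely many such neighborhoods cover the compact set $[0,\infty]\setminus D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply (\ref{transfer}) to $f=\ell'$, $(\ell')^2$ and $\ell''$. Together with Theorem~\ref{info}, this gives
\[
\sqrt k\,\E_m\ell'\to L_1\E_\lambda[\ell'\psi]-L_2I_\lambda,\qquad \Var\,\ell'(M_1)\to I_\lambda,\qquad \E_m\ell''\to-I_\lambda.
\]
The first limit is (\ref{bias}). By Lemmas~\ref{tame} and~\ref{moments}, the fourth moments of $\ell'(M_1)$ and $\ell''(M_1)$ stay bounded. Lyapunov's central limit theorem and Chebyshev's inequality therefore yield
\[
S_n:=\frac1{\sqrt k}\sum_{j=1}^k\ell'(M_j)\xrightarrow{d}N(A,I_\lambda),\qquad
T_n:=-\frac1k\sum_{j=1}^k\ell''(M_j)\xrightarrow{p}I_\lambda.
\]

The likelihood is continuous in $\theta$. By Lemma~\ref{local} with $D=(\lambda/2,2\lambda)$, with probability tending to one its maximizers over $(0,\infty)$ form a nonempty compact set. We obtain an estimator of the required kind by taking the smallest maximizer when there is one, and $1$ otherwise.

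Now let $\hat\lambda_n$ be any estimator that is an MLE with probability tending to one. Lemma~\ref{local} shows that $\hat\lambda_n\to\lambda$ in probability. Thus, with probability tending to one, $\hat\lambda_n$ lies in $J$ and solves the likelihood equation. By Taylor's theorem and the tameness of $\partial_\theta^3\ell$, that equation reads
\[
S_n=\sqrt k\,(\hat\lambda_n-\lambda)(T_n+R_n),\qquad |R_n|\le C\,|\hat\lambda_n-\lambda|\,\frac1k\sum_{j=1}^kW(M_j)^c.
\]
The last average is bounded in probability by Lemma~\ref{moments}, so $R_n\to0$ in probability. Since $I_\lambda>0$, Slutsky's lemma completes the proof.
\end{proof}

\appendix
\section{Form of the Bias Term}

Here we evaluate the two scores in (\ref{bias}). All quantities are taken at $(\theta,\eps)=(\lambda,0)$. Put
\[
G_1=e^{-x}\Phi(q(y,x)),\qquad G_2=e^{-y}\Phi(q(x,y)),\qquad s(t)=1+t+t^2/2.
\]
Then $G=G_1+G_2$, $U=G_1G_2$ and $e^{-x}\phi(q(y,x))=e^{-y}\phi(q(x,y))=2\lambda V$. The scores are
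\[
\ell'=-\partial_\theta G+\frac{\partial_\theta U+\partial_\theta V}{U+V},\qquad
\psi=-\partial_\eps G+\frac{\partial_\eps U+\partial_\eps V}{U+V},
\]
where
\begin{align*}
\partial_\theta G&=4\lambda V,\\
\partial_\theta U&=\left(2\lambda G+\frac{x-y}{\lambda}(G_2-G_1)\right)V,\\
\partial_\theta V&=\left(\frac{(x-y)^2}{4\lambda^3}-\lambda-\frac1\lambda\right)V,\\
\partial_\eps G&=2\lambda^2(x+y+2)V-s(x)G_1-s(y)G_2,\\
\partial_\eps U&=\lambda^2(x+y)GV-\frac{x^2+y^2}{2}\,U,\\
\partial_\eps V&=\left(\lambda^2-\frac{\lambda^2(x+y)}{2}-\frac{x^2+y^2}{4}\right)V.
\end{align*}
All but the fourth formula follow by direct differentiation. In the fourth, both sides tend to $-s(x)e^{-x}$ as $y\to\infty$, and both have derivative $y^2G_2/2-\lambda^2(x+y)V$ in $y$. For the right side, this follows from
\[
\partial_yG_1=V,\qquad \partial_yG_2=-G_2-V,\qquad \partial_yV=\left(\frac{x-y}{4\lambda^2}-\frac12\right)V.
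\]
After a change of norming constants, the formula for $\partial_\eps G$ agrees with the expansion of the distribution function in \citet[Theorem 2.1]{HPW}.

The term $-\lambda^2(x+y)V/2$ of $\partial_\eps V$ appears to be missing from the integral expression for $A$ at the end of the appendix of \citet{FHS}. This does not affect the statement of their theorem, in which $A$ is defined as $\lim\sqrt k\,\E_m\ell'$, as it is here.

\end{document}
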